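\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bbr}{\mathbb R}
\newcommand{\bbc}{\mathbb C}
\newcommand{\St}{\textup{St}}
\newcommand{\SO}{\textup{SO}}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\kp}{\kappa}
\newcommand{\veps}{\varepsilon}
\newcommand{\cM}{\mathcal M}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\sk}{skew}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Phase-locking and the ambient dimension]{Stable phase-locking on Stiefel manifolds depends on the ambient dimension}
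\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether phase-locking in the heterogeneous Kuramoto model on the Stiefel manifold $\St(p,n)$ depends on $n$. A state is phase-locked if its correlations $S_i^\top S_j$ are constant, and stability means local asymptotic stability of these correlations. For $p=2$, the case $n=2$ is the classical Kuramoto model, and we show that extra dimensions can change the coupling needed for stable locking by an unbounded factor in either direction. On a chain of $N$ oscillators with i.i.d.\ frequencies of unit variance, the threshold on $\St(2,3)$ has order $N^{3/2}$ in probability, against the classical $N^{1/2}$. For all-to-all coupling, the classical locked state is stable on every $\St(2,n)$ whenever the coupling exceeds the classical threshold, and this threshold is exact for $n=3$. For $n\geq4$, however, some all-to-all ensembles lock stably at an arbitrarily small fraction of it. Finally, we consider equilibria with a common column space on arbitrary connected networks. For $p=2<n$, a phase diameter below $\pi/4$ implies stability and the constant is sharp. For $3\leq p<n$, no positive bound on the diameter does.
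\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

High-dimensional versions of the Kuramoto model describe consensus among agents whose states are directions, rotations or orthonormal frames. For identical agents, additional dimensions are known to help. On the Stiefel manifold
\[
\St(p,n):=\{S\in\bbr^{n\times p}:S^\top S=I_p\},
\]
almost every initial configuration reaches consensus on every connected network once $n$ is large enough. Markdahl, Thunberg and Gon\c calves \cite{MTG} proved this for $p\leq\frac23n-1$, and McRae and Boumal \cite{MB} for $n\geq p+2$.

In this paper, we consider the heterogeneous model studied by Ha, Kang and Kim \cite{HKK}:
\begin{equation}\label{A-1}
\dot S_i=S_i\Xi_i+\kp\sum_{k=1}^Na_{ik}\Big[S_k-\frac12\big(S_iS_i^\top S_k+S_iS_k^\top S_i\big)\Big],\qquad S_i\in\St(p,n).
\end{equation}
Here $\Xi_i\in\mathfrak{so}(p)$, $\kp>0$, and the weights $a_{ik}=a_{ki}\geq0$ define a connected graph. We have absorbed the usual factor $1/N$ into the weights.

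Since the frequencies act on the right, the data $(\Xi_i,a_{ik},\kp)$ do not involve $n$. One ensemble can therefore be placed in every $\bbr^n$ with $n\geq p$, and this suggests the following question.
\begin{quote}
\emph{For a fixed network and fixed frequencies, does stable phase-locking depend on the ambient dimension $n$?}
\end{quote}
The available locking theorems do not distinguish between dimensions. The sufficient condition in \cite{HKK} requires a nearly uniform network, a large coupling and a small initial diameter. Kim and Shim \cite{KS} obtained conditions independent of $N$ for nearly uniform separable networks. Neither condition involves $n$. Following these works, we describe locking by the correlation matrix $G:=(S_i^\top S_j)_{i,j}$, which obeys a closed equation.

\begin{definition}\label{D1.1}
\begin{enumerate}
\item A configuration is a phase-locked state if $G$ is constant along its trajectory. States with the same $G$ are identified.
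\item A phase-locked state is stable on $\St(p,n)$ if $G$ is asymptotically stable among the correlation matrices of configurations in $\St(p,n)^N$. It is unstable if $G$ is not Lyapunov stable there.
\item A configuration is flat if $S_i=ER_i$ for some $E\in\St(p,n)$ and $R_i\in\SO(p)$.
\end{enumerate}
\end{definition}

For $p=2$, we write $\Xi_i=\omega_iJ$ and $R_i=e^{\theta_iJ}$ with $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. On flat configurations, \eqref{A-1} is then the classical Kuramoto model
\begin{equation}\label{A-2}
\dot\theta_i=\omega_i+\kp\sum_{k=1}^Na_{ik}\sin(\theta_k-\theta_i).
\end{equation}
We call the flat phase-locked states with $p=2$ \emph{Kuramoto states}.

The main results of this paper deal with all-to-all networks and with sparse ones. First, let $a_{ik}=1/N$, $\sum_i\omega_i=0$ and $\omega\neq0$. The exact locking threshold $\kp_c$ of \eqref{A-2} is known \cite{AR,MS,VM}:
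\[
\frac1{\kp_c}=\max_{0\leq t\leq1/\max_i|\omega_i|}\ \frac tN\sum_{i=1}^N\sqrt{1-t^2\omega_i^2}.
\]
For $\kp>\kp_c$, system \eqref{A-2} has one linearly stable locked state $\theta^*$, which we normalize by $\sum_ie^{\ii\theta_i^*}>0$.

\begin{theorem}\label{T1.1}
Suppose that $p=2$, $a_{ik}=1/N$, $\sum_i\omega_i=0$ and $\omega\neq0$.
\begin{enumerate}
\item If $\kp>\kp_c$, then $\theta^*$ is stable on $\St(2,n)$ for every $n\geq2$. For $n\leq3$, it is the only stable phase-locked state.
\item If $\kp<\kp_c$ and $n\leq3$, then there is no stable phase-locked state.
\end{enumerate}
\end{theorem}

The proof is given in Section \ref{sec:3.1}. Note that $\kp_c\leq2\max_i|\omega_i|$. In this setting, the condition of \cite{KS} requires $\kp>81\max_{i,j}\|\Xi_i-\Xi_j\|_{\rm F}$, although it also provides an explicit set of admissible initial data.

The restriction $n\leq3$ is necessary. In four dimensions, a very fast oscillator can lock to the others by occupying a nearly orthogonal plane.

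\begin{theorem}\label{T1.2}
In the setting of Theorem \ref{T1.1}, suppose that $\kp>\kp_c$ and $\sum_i\sin2\theta_i^*\neq0$. Add one oscillator of frequency $\Delta$, joined to all the others with the same weight $1/N$. If $|\Delta|$ is sufficiently large and
\[
\Delta\sum_{i=1}^N\sin2\theta_i^*>0,
\]
then the enlarged ensemble has a stable phase-locked state on $\St(2,n)$ for every $n\geq4$, and none for $n\leq3$.
\end{theorem}

We refer to Section \ref{sec:3.2} for the proof and for an example with four oscillators.

Next, we turn to general networks. A locked state of \eqref{A-2} whose phases lie in an arc shorter than $\pi/2$ is stable on every connected network. We determine when \eqref{A-1} has a criterion of this kind. Set $\mathcal D(\mathcal S):=\max_{i,j}\|S_i-S_j\|_{\rm F}$.

\begin{theorem}\label{T1.3}
The following assertions hold for flat equilibria of \eqref{A-1}.
\begin{enumerate}
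\item If $n=p$, then on every connected network, each one with $\mathcal D(\mathcal S)\leq1/3$ is stable.
\item If $p=2$, then on every connected network, each one whose phases lie in an arc shorter than $\pi/4$ is stable for all $n$. For every $\alpha\in(\pi/4,\pi/2)$, some unweighted tree with suitable frequencies has one with phases in $\{0,\alpha\}$ which is stable for $n=2$ and unstable for all $n\geq3$.
\item If $p\geq3$, then for every $\delta>0$, some unweighted tree with suitable frequencies has one with $\mathcal D(\mathcal S)<\delta$ which is stable for $n=p$ and unstable for all $n>p$.
\end{enumerate}
\end{theorem}

This is proved in Section \ref{sec:4.1}. The loss of stability also occurs for typical frequencies. Strogatz and Mirollo \cite{SM} showed that a Kuramoto chain with random frequencies locks at a coupling of order $N^{1/2}$. One more dimension multiplies this order by $N$.

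\begin{theorem}\label{T1.4}
Suppose that $p=2$, that $a_{ik}=1$ for $|i-k|=1$ and $a_{ik}=0$ otherwise, and that $\omega_1,\omega_2,\dots$ are i.i.d.\ with variance one. For every $\delta>0$ there is $C>0$ such that, for all large $N$, the following hold with probability at least $1-\delta$.
\begin{enumerate}
\item For all $\kp\geq CN^{3/2}$, some Kuramoto state is stable on $\St(2,n)$ for every $n$.
\item For all $\kp\leq N^{3/2}/C$, every Kuramoto state is unstable for every $n\geq3$, and there is no stable phase-locked state on $\St(2,3)$.
\end{enumerate}
\end{theorem}

The proof is given in Section \ref{sec:4.2}. All stability statements in this paper are local, and the convergence is exponential whenever we assert stability.

Escape into an unused dimension is the mechanism which removes spurious equilibria of identical oscillators in \cite{MTG,MB}. There the linearization is a Hessian, so one test vector proves instability. Here it is not self-adjoint, and the states which escape include the only classically stable one. The closest analysis we know is that of Antonelli and Reynolds \cite{AnR}, who embedded Kuramoto states in the all-to-all Schr\"odinger--Lohe model and proved their stability for large coupling. Remark \ref{R3.1} compares the two results.

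The rest of the paper is organized as follows. Section \ref{sec:2} derives the correlation equations and a stability criterion. Section \ref{sec:3} treats all-to-all networks, and Section \ref{sec:4} treats general networks and the random chain. Section \ref{sec:5} lists the remaining problems. Appendix \ref{sec:A} contains an eigenvalue computation.

\medskip
\noindent{\bf Notation:} We write $\sym X$ and $\sk X$ for $\frac12(X\pm X^\top)$, $\one$ for the vector of ones, and $z\cdot z':=z^\top z'$ without conjugation. An operator is Hurwitz if all its eigenvalues have negative real part.

\section{Preliminaries}\label{sec:2}

In this section, we split the linearization at a flat equilibrium into two parts, and then specialize to $p=2$.

\subsection{Linearization at a flat equilibrium}
For $S:=(S_1,\dots,S_N)\in\bbr^{n\times Np}$, system \eqref{A-1} reads $\dot S=S\cM(G)$, where $\cM$ has the $p\times p$ blocks
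\[
\cM_{ki}=\kp a_{ik}I_p+\delta_{ik}\Big(\Xi_i-\kp\sum_la_{il}\sym G_{il}\Big).
\]
Hence $G=S^\top S$ satisfies
\begin{equation}\label{B-1}
\dot G=\cM(G)^\top G+G\cM(G).
\end{equation}
This is a polynomial vector field on the affine space $\cG:=\{G=G^\top:G_{ii}=I_p\}$. The configurations in $\St(p,n)^N$ give exactly the positive semidefinite $G\in\cG$ of rank at most $n$. If the linearization of \eqref{B-1} on $\cG$ is Hurwitz at such an equilibrium, then the state is stable for every $n\geq\operatorname{rank}G$.

A flat configuration is an equilibrium of \eqref{A-1} if and only if $R:=(R_1,\dots,R_N)$ satisfies $R\cM=0$, that is,
\begin{equation}\label{B-2}
\Xi_i=-\kp\sum_ka_{ik}\sk(R_i^\top R_k).
\end{equation}
In coordinates adapted to $E$, its variations are $\delta S_i=\binom{X_iR_i}{Z_iR_i}$ with $X_i\in\mathfrak{so}(p)$ and $Z_i\in\bbr^{(n-p)\times p}$. The $Z_i$ do not change $G$ to first order. Using $R\cM=0$, we find
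\begin{align}
R_i^\top\dot X_iR_i&=\kp\sum_ka_{ik}\sk\big(R_i^\top(X_k-X_i)R_k\big),\label{B-3}\\
\dot Z_iR_i&=\kp\sum_ka_{ik}(Z_k-Z_i)R_k.\label{B-4}
\end{align}
We call these the \emph{tangential} and \emph{normal} systems. The rows of \eqref{B-4} decouple, so we regard $Z_i$ as a single row. Families independent of $i$ are stationary in both systems, and we call them constants.

\begin{proposition}\label{P2.1}
Consider a flat equilibrium of \eqref{A-1}.
\begin{enumerate}
\item If \eqref{B-3} is Hurwitz modulo constants, then the state is stable for $n=p$.
\item If \eqref{B-3} and \eqref{B-4} are both Hurwitz modulo constants, then the linearization of \eqref{B-1} on $\cG$ is Hurwitz.
\item If \eqref{B-3} has an eigenvalue with positive real part, then the state is unstable for all $n$. If \eqref{B-4} has one, then it is unstable for all $n>p$.
\end{enumerate}
\end{proposition}

\begin{proof}
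(1) For $n=p$, nearby correlation matrices are parametrized by the manifold $\SO(p)^N/\SO(p)$. The linearization there is \eqref{B-3} modulo constants.

(2) The normal system is the action $y\mapsto y\cM$ on rows, and its constants form the row space of $R$. By duality, $\cM$ is Hurwitz on the invariant subspace $\ker R$. Let $\mathcal L$ be the linearization of \eqref{B-1}. Since $G=R^\top R$, every variation $\Gamma$ satisfies
\[
x^\top(\mathcal L\Gamma)y=(\cM x)^\top\Gamma y+x^\top\Gamma(\cM y),\qquad x,y\in\ker R.
\]
The operator on bilinear forms on the right is Hurwitz, because its eigenvalues are sums of two eigenvalues of $\cM|_{\ker R}$.

It remains to consider $\mathcal L$ on the invariant subspace of forms vanishing on $\ker R\times\ker R$. Such a form is $R^\top Y+Y^\top R$ with $Y=(X_1R_1,\dots,X_NR_N)$, and $\Gamma_{ii}=0$ forces $X_i$ to be skew-symmetric. Thus $\Gamma_{ik}=R_i^\top(X_k-X_i)R_k$ is a tangential variation of $G$. On this subspace, $\mathcal L$ is \eqref{B-3} modulo constants.

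(3) The unstable manifold theorem gives a nonconstant solution of \eqref{A-1} which tends to the equilibrium as $t\to-\infty$. Its correlation matrix differs from $G$, because all configurations with correlation matrix $G$ are $\textup O(n)$-translates of the equilibrium and are therefore stationary. Hence $G$ is not Lyapunov stable.
\end{proof}

\subsection{Complex coordinates on $\St(2,n)$}
Set $z_i:=S_iv$ with $v:=(1,\ii)^\top/\sqrt2$. This identifies $\St(2,n)$ with $\{z\in\bbc^n:z\cdot\bar z=1,\ z\cdot z=0\}$. The matrix $G$ is equivalent to the pair
\[
h_{ik}:=z_i\cdot\bar z_k,\qquad b_{ik}:=z_i\cdot z_k.
\]
Since $Jv=\ii v$ and $vv^*+\bar vv^\top=I_2$, system \eqref{A-1} becomes $\dot z_i=\sum_kM_{ik}z_k-\beta_{ii}\bar z_i$, where
\begin{gather*}
M=M(h):=\kp(a_{ik})+\diag\Big(\ii\omega_i-\kp\sum_ka_{ik}\re h_{ik}\Big),\\
\beta:=\kp\diag\Big(\sum_ka_{ik}b_{ik}\Big).
\end{gather*}
Note that $M^\top=M$. Equation \eqref{B-1} takes the form
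\begin{equation}\label{B-5}
\dot h=Mh+h\bar M-\beta\bar b-b\bar\beta,\qquad\dot b=Mb+bM-\beta\bar h-h\beta.
\end{equation}

\begin{lemma}\label{L2.1}
A stable phase-locked state on $\St(2,n)$ has $b=0$. If $n\leq3$, it is a Kuramoto state.
\end{lemma}

\begin{proof}
The symmetry $z_i\mapsto e^{\ii\alpha}z_i$ sends a locked state $(h,b)$ to the locked state $(h,e^{2\ii\alpha}b)$. A stable state is isolated, so $b=0$. The $z_i$ then span an isotropic subspace of $\bbc^n$, which has dimension at most $n/2$. For $n\leq3$ this gives $z_i=e^{\ii\theta_i}z_1$.
\end{proof}

Adding a constant $\alpha$ to all $\omega_i$ replaces solutions $(h,b)$ by $(h,e^{2\ii\alpha t}b)$. This does not affect the locked states with $b=0$ or their stability. We may therefore assume $\sum_i\omega_i=0$, in which case Kuramoto states are equilibria.

At a Kuramoto state, put $u_i:=e^{\ii\theta_i}$. The tangential system is the linearization of \eqref{A-2}. Identifying the row $Z_i$ with $w_i\in\bbc$, we can write the normal system as
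\begin{equation}\label{B-6}
u_i^2\dot w_i=\kp\sum_ka_{ik}u_iu_k(w_k-w_i).
\end{equation}
In the variables $u_iw_i$, its matrix is $M=M(uu^*)$, and the constants become the multiples of $u\in\ker M$.

\section{All-to-all networks}\label{sec:3}

In this section, we take $p=2$, $a_{ik}=1/N$ and $\sum_i\omega_i=0$, and we write $\langle x\rangle:=\frac1N\sum_ix_i$. We normalize a Kuramoto state so that $r:=\langle u\rangle\geq0$ and put $u_i=c_i+\ii s_i$. Then
\begin{equation}\label{C-1}
\langle s\rangle=0,\qquad\omega_i=\kp rs_i,\qquad M=\kp\Big(\frac1N\one\one^\top-r\diag\bar u\Big).
\end{equation}

\subsection{Persistence of the classical locked state}\label{sec:3.1}
We first recall the classical stability criterion \cite{AR,MS}, with a short proof.

\begin{lemma}\label{L3.1}
Let $\omega\neq0$. If $\kp>\kp_c$, there is exactly one Kuramoto state $\theta^*$ whose tangential system has no positive eigenvalue. Its tangential system is Hurwitz modulo constants, and
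\begin{equation}\label{C-2}
c_i>0\quad\text{for all }i,\qquad\Phi:=\langle2c-1/c\rangle>0.
\end{equation}
If $\kp<\kp_c$, there is no such state.
\end{lemma}

\begin{proof}
The tangential matrix is $\kp\mathcal J$ with $\mathcal J=\frac1N(cc^\top+ss^\top)-r\diag c$. If $\mathcal J\leq0$, its diagonal gives $rc_i\geq1/N$. Suppose then that all $c_i>0$. The vectors $\sqrt c$ and $s/\sqrt c$ are orthogonal, so $(\diag c)^{-1/2}\mathcal J(\diag c)^{-1/2}$ has the eigenvalues $0$, $-\Phi$ and $-r$, the last with multiplicity $N-2$.

Through $s_i=t\omega_i$, the states with all $c_i>0$ correspond to the solutions $t\in(0,1/\max_i|\omega_i|)$ of
\[
\psi(t):=t\big\langle\sqrt{1-t^2\omega^2}\big\rangle=1/\kp.
\]
We have $\psi(0)=0$, and $\psi'=\Phi$ decreases strictly from $1$ to $-\infty$. The assertions follow.
\end{proof}

The main step is that the same condition also controls the normal system.

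\begin{lemma}\label{L3.2}
If $\langle s\rangle=0$ and \eqref{C-2} holds, then $0$ is an algebraically simple eigenvalue of the matrix $M$ in \eqref{C-1}, and all other eigenvalues have negative real part.
\end{lemma}

\begin{proof}
$\bullet$ Step A (the zero eigenvalue): By \eqref{C-1}, $\ker M=\bbc u$. Since $M^\top=M$, the eigenvalue is simple if $u^\top u\neq0$. Averaging $(2c_i^2-1)(\sqrt2-1/c_i)\geq0$ gives $\sqrt2\re\langle u^2\rangle\geq\Phi>0$, as required.

\smallskip
\noindent$\bullet$ Step B (other imaginary eigenvalues): Suppose that $Mx=\ii\kp r\sigma x$ with $x\neq0$ and real $\sigma\neq0$. Then $\langle x\rangle=r(c_i+\ii(\sigma-s_i))x_i$ for all $i$. Hence $\langle x\rangle\neq0$ and $\langle(c+\ii(\sigma-s))^{-1}\rangle=r$. Put
\[
d:=1-\sigma^2,\qquad D_i:=c_i^2+(\sigma-s_i)^2=d+2\sigma(\sigma-s_i).
\]
The imaginary part of the last averaged relation is $\langle(\sigma-s)/D\rangle=0$. Therefore
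\[
1=\langle D/D\rangle=d\langle1/D\rangle,\qquad\sigma=\langle(\sigma-s)D/D\rangle=2\sigma\langle(\sigma-s)^2/D\rangle.
\]
It follows that
\begin{equation}\label{C-3}
d>0,\qquad\langle d/D\rangle=1,\qquad\langle c^2/D\rangle=1/2.
\end{equation}
Let $\tau:=\sqrt{1+d}$ and $y_i:=1-\sigma s_i$. From $y^2=D-\sigma^2c^2$ and $2y=D+d$, we get $(\tau c-y)^2=D+2dc^2-\tau c(D+d)$. This yields the componentwise identity
\[
\Big(\frac1c+\frac2\tau\Big)\frac{(\tau c-y)^2}D=\frac1c-2c-\tau+\frac2\tau-\frac{\tau d}D+\frac{4d}\tau\,\frac{c^2}D.
\]
The left side is nonnegative. By \eqref{C-3}, the average of the right side is $-\Phi-2\tau+2(1+d)/\tau=-\Phi<0$, a contradiction.

\smallskip
\noindent$\bullet$ Step C (continuation): Replace $s$ by $ts$ with $0\leq t\leq1$, keeping $c>0$. This preserves $\langle s\rangle=0$ and \eqref{C-2}, because $2c-1/c$ increases with $c$. At $t=0$, the spectrum of $M$ is $\{0,-\kp\}$. By Steps A and B, none of the $N-1$ nonzero eigenvalues reaches the imaginary axis for $t\in[0,1]$.
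\end{proof}

\noindent\textbf{(Proof of Theorem \ref{T1.1})}: Stability of $\theta^*$ follows from Lemmas \ref{L3.1} and \ref{L3.2} and Proposition \ref{P2.1}(2). For $n\leq3$, a stable state is a Kuramoto state by Lemma \ref{L2.1}. Its tangential system has no positive eigenvalue by Proposition \ref{P2.1}(3), so Lemma \ref{L3.1} gives the remaining assertions.\qed

\begin{remark}\label{R3.1}
After removing the common Hamiltonian, the Schr\"odinger--Lohe model reads $\dot\psi_j=\ii\omega_j\psi_j+\frac\kp2(\zeta-(\zeta^*\psi_j)\psi_j)$ with $\zeta=\frac1N\sum_k\psi_k$. At a state $\psi_j=u_j\psi$, phase perturbations obey the linearization of \eqref{A-2}, and perturbations orthogonal to $\psi$ obey $\dot x=\frac12Mx$. Lemma \ref{L3.2} thus gives linear stability of $\theta^*$ modulo unitary symmetries for all $\kp>\kp_c$. The range obtained in \cite{AnR} is $\kp>2\sqrt2\max_j|\omega_j|$.
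\end{remark}

\subsection{Locking below the classical threshold}\label{sec:3.2}
We now assume the hypotheses of Theorem \ref{T1.2} and rescale time so that $\kp/N=1$. Let $u_i=e^{\ii\theta_i^*}$, and set
\[
\varrho:=\sum_iu_i>0,\qquad Q:=\sum_iu_i^2,\qquad\veps:=\frac1{\ii\Delta},\qquad\gamma:=\frac{\varrho^2\im Q}{\Delta|Q|^2}>0.
\]
Note that $\veps$ is purely imaginary. The matrices of the enlarged ensemble are
\[
\hat h=\begin{pmatrix}h&g\\g^*&1\end{pmatrix},\qquad
\hat b=\begin{pmatrix}b&f\\f^\top&0\end{pmatrix},\qquad
\hat M=\begin{pmatrix}\tilde M&\one\\\one^\top&\ii\Delta-\one^\top\re g\end{pmatrix},
\]
where $\tilde M:=M(h)-\diag(\re g)$. On the invariant set $\hat b=0$, system \eqref{B-5} becomes
\begin{equation}\label{C-4}
\begin{aligned}
\dot h&=\tilde Mh+h\tilde M^*+g\one^\top+\one g^*,\\
\dot g&=(\tilde M-\ii\Delta-\one^\top\re g)g+\one+h\one.
\end{aligned}
\end{equation}
We seek an equilibrium and divide the second equation by $\Delta$. At $1/\Delta=0$, the pair $(h,g)=(uu^*,0)$ is a solution. The Jacobian there is block triangular, and it is invertible because the linearization for the original ensemble is Hurwitz. The implicit function theorem gives an equilibrium with
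\begin{equation}\label{C-5}
h=uu^*+O(|\veps|),\qquad g=\veps(\one+\varrho u)+O(|\veps|^2),\qquad\hat b=0.
\end{equation}

\begin{lemma}\label{L3.3}
For large $|\Delta|$, the linearization of \eqref{B-5} for the enlarged ensemble at \eqref{C-5} is Hurwitz.
\end{lemma}

\begin{proof}
The computation is given in Appendix \ref{sec:A}.
\end{proof}

\noindent\textbf{(Proof of Theorem \ref{T1.2})}: We first show that \eqref{C-5} is realized by frames in $\bbr^4$. The equilibrium equation is $\hat M\hat h+\hat h\hat M^*=0$. Hence the range $V$ of $\hat h$ is $\hat M$-invariant, and $\hat M|_V$ is similar to $-(\hat M|_V)^*$. The spectrum of $\hat M|_V$ is therefore symmetric about the imaginary axis.

As $|\Delta|\to\infty$, two eigenvalues of $\hat M$ have real parts tending to zero. The other $N-1$ tend to the nonzero eigenvalues of $M(uu^*)$, which lie in the open left half-plane; see \eqref{X-1}. By the symmetry, these cannot occur on $V$, so $\operatorname{rank}\hat h\leq2$.

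On the other hand, $\hat h\to uu^*\oplus1$, so $\hat h$ has two positive eigenvalues. Thus $\hat h_{ik}=\zeta_i\cdot\bar\zeta_k$ for unit vectors $\zeta_i\in\bbc^2$, and $z_i:=(\zeta_i,\ii\zeta_i)/\sqrt2\in\bbc^4$ realizes $(\hat h,0)$. By Lemma \ref{L3.3}, this state is stable for every $n\geq4$.

Finally, the coupling terms in \eqref{A-2} are bounded independently of $\Delta$, so the enlarged ensemble has no Kuramoto state for large $|\Delta|$. By Lemma \ref{L2.1}, it has no stable state for $n\leq3$.\qed

\begin{remark}
Take $N=3$, $s=(t,t,-2t)$ with small $t>0$, all $c_i>0$, and $\omega$ given by \eqref{C-1}. Then \eqref{C-2} holds, and
\[
\sum_i\sin2\theta_i^*=4t\big(\sqrt{1-t^2}-\sqrt{1-4t^2}\big)>0.
\]
Letting $\Delta\to+\infty$, we see that four oscillators on $\St(2,4)$ can lock stably at an arbitrarily small fraction of their classical threshold.
\end{remark}

\section{General networks}\label{sec:4}

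In this section, we first study stability criteria which hold on every network, and then turn to the random chain.

\subsection{Equilibria of small diameter}\label{sec:4.1}
The positive assertions of Theorem \ref{T1.3} come from a numerical range argument.

\begin{lemma}\label{L4.1}
Let $m_i$ and $c_{ik}=c_{ki}$ be operators on a finite-dimensional complex inner product space. Suppose that, for all $x\neq0$, the numbers $x^*m_ix$ and $x^*c_{ik}x$ lie in one open sector $\Sigma$ with vertex $0$ and opening $\pi/2$. Then, on a connected network, the system $m_i\dot x_i=\kp\sum_ka_{ik}c_{ik}(x_k-x_i)$ is Hurwitz modulo constants.
\end{lemma}

\begin{proof}
The sum $\sum_im_ix_i$ is conserved, and $\sum_im_i$ is invertible. Hence $\{\sum_im_ix_i=0\}$ is an invariant complement of the constants. An eigenvector in it is nonconstant and satisfies
\[
\lambda\sum_ix_i^*m_ix_i=-\kp\sum_{i<k}a_{ik}(x_k-x_i)^*c_{ik}(x_k-x_i).
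\]
Both sums lie in $\Sigma$, so $\re\lambda<0$.
\end{proof}

The counterexamples come from the following construction.

\begin{lemma}\label{L4.2}
Let $P_0,\dots,P_m\in\SO(p)$, and suppose that
\[
U:=(P_0P_1^\top)^2(P_1P_2^\top)^2\cdots(P_{m-1}P_m^\top)^2
\]
has an eigenvalue with negative real part. Then some unweighted tree with suitable frequencies has a flat equilibrium, with all $R_i\in\{P_0,\dots,P_m\}$, which is unstable for every $n>p$.
\end{lemma}

\begin{proof}
Set $\kp=1$ and take a path with vertices $0,\dots,2\ell$, where $\ell>2m+1$. Define
\[
(R_0,\dots,R_\ell)=(P_0,P_0,P_1,P_1,\dots,P_m,P_m,P_m,\dots,P_m),\qquad R_{2\ell-k}=R_k.
\]
Attach $\nu$ leaves with frame $P_0$ to each end of the path, and define the frequencies by \eqref{B-2}.

We seek an eigenvector of \eqref{B-4} with eigenvalue $\lambda=\mu/\nu$ which is odd under the reflection of the tree. Then $Z_\ell=0$, and the equation at $\ell$ holds automatically. The leaves at $0$ take the value $Z_0/(1+\lambda)$. With $d_k:=Z_k-Z_{k-1}$, the remaining equations for $Z_0,\dots,Z_{\ell-1}$ are
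\[
\Big(\frac\mu\nu+\frac\mu{1+\mu/\nu}\Big)Z_0=d_1,\qquad\frac\mu\nu Z_kR_k=d_{k+1}R_{k+1}-d_kR_{k-1}\quad(0<k<\ell).
\]
As $\nu\to\infty$, their determinant converges locally uniformly in $\mu$ to that of
\[
d_1=\mu Z_0,\qquad d_{k+1}=d_kR_{k-1}R_{k+1}^\top.
\]
In this limit $d_k=d_1U_k$, where $U_1=I_p$, the $U_k$ are orthogonal, and $U_k=U$ for $k\geq2m+1$. Since $Z_\ell=0$, the limiting system is singular exactly when
\[
\det\Big(I_p+\mu\sum_{k=1}^\ell U_k\Big)=0.
\]
We have $\ell^{-1}\sum_{k\leq\ell}U_k\to U$ as $\ell\to\infty$. We can therefore fix $\ell$ so that this polynomial has a root with $\re\mu>0$. It does not vanish at $\mu=0$, so Hurwitz's theorem gives a nearby root for large $\nu$. Proposition \ref{P2.1}(3) completes the proof.
\end{proof}

\noindent\textbf{(Proof of Theorem \ref{T1.3})}: (1) Normalize $R_1=I_p$. System \eqref{B-3} has the form in Lemma \ref{L4.1}, with
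\[
m_iX=R_i^\top XR_i,\qquad c_{ik}X=\tfrac12(R_i^\top XR_k+R_k^\top XR_i).
\]
These operators differ from the identity by at most $2/3<\sin(\pi/4)$ in norm. Lemma \ref{L4.1} and Proposition \ref{P2.1}(1) apply.

(2) The tangential system has $m_i=1$ and $c_{ik}=\cos(\theta_k-\theta_i)$. It is Hurwitz modulo constants whenever the phases lie in an arc shorter than $\pi/2$. If the arc is shorter than $\pi/4$, then all the products $u_iu_k$ lie in an open sector of opening $\pi/2$. Lemma \ref{L4.1} then applies to \eqref{B-6} as well, and Proposition \ref{P2.1}(2) gives stability. For sharpness, use Lemma \ref{L4.2} with $P_0=I_2$ and $P_1=e^{\alpha J}$. The eigenvalues of $U$ are $e^{\pm2\ii\alpha}$, and $\cos2\alpha<0$.

(3) Since $p\geq3$, there are noncommuting $A,B\in\SO(p)$ arbitrarily close to $I_p$. The sequence $I_p,A,B,I_p$ gives
\[
U=A^{-2}(AB^{-1})^2B^2=A^{-1}B^{-1}AB\neq I_p.
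\]
This matrix has an eigenvalue $e^{\ii\varphi}$ with $0<\varphi\leq\pi$, and $j\varphi\in(\pi/2,\pi]$ for some integer $j\geq1$. Running through the loop $j$ times replaces $U$ by $U^j$, so Lemma \ref{L4.2} applies. Stability for $n=p$ follows from (1).\qed

\subsection{A chain with random frequencies}\label{sec:4.2}
On the path, let $\bar\omega$ be the mean frequency and put $W_j:=\sum_{i\leq j}(\omega_i-\bar\omega)$. The Kuramoto states are given by
\[
\sin\phi_j=x_j:=-W_j/\kp,\qquad\phi_j:=\theta_{j+1}-\theta_j,\qquad0<j<N.
\]
We set $x_0=x_N=\phi_0=\phi_N=0$ and $q:=\max_j|x_j|$. Such states exist only if $q\leq1$. The tangential quadratic form is $-\kp\sum_j\cos\phi_j\,(y_{j+1}-y_j)^2$, so all of them are unstable except possibly the one with $\phi_j=\arcsin x_j$.

For that state, $M/\kp=H+\ii\Omega$, where
\begin{equation}\label{D-1}
H=-L+\diag(2-\cos\phi_{j-1}-\cos\phi_j),\qquad\Omega=\diag(x_{j-1}-x_j),
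\end{equation}
and $L\geq0$ is the Laplacian of the path. The matrix $H$ has a positive eigenvalue whenever $q>0$, even if the state is stable. To prove instability, we will show that it has too many positive eigenvalues for $\Omega$ to remove.

\begin{lemma}\label{L4.3}
Let $H,\Omega$ be real symmetric matrices and $\lambda_0,\epsilon>0$. Suppose that $H\leq\lambda_0/2$ and $\pm\Omega\leq\epsilon(\lambda_0-H)$, and put $B:=\lambda_0(\lambda_0-H)^{-1}$. If $H+\ii\Omega$ has no eigenvalue with positive real part, then
\[
\tr B^m\leq(1+m2^{m-1}\epsilon)\tr B,\qquad m\geq1.
\]
\end{lemma}

\begin{proof}
We have $0<B\leq2$. The symmetric matrix $K:=(\lambda_0-H)^{-1/2}\Omega(\lambda_0-H)^{-1/2}$ has norm at most $\epsilon$. Thus $F:=(I-\ii K)^{-1}$ satisfies $\|F\|\leq1$ and $\|F-I\|\leq\epsilon$.

The matrix $BF$ is similar to $B^{1/2}FB^{1/2}=\lambda_0(\lambda_0-H-\ii\Omega)^{-1}$, so its eigenvalues have modulus at most one. By Weyl's inequality, the sum of their moduli is at most the trace norm $\|BF\|_1$. Hence
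\[
|\tr(BF)^m|\leq\|BF\|_1\leq\tr B.
\]
Finally, telescoping gives $\|(BF)^m-B^m\|_1\leq m2^{m-1}\|B(F-I)\|_1\leq m2^{m-1}\epsilon\tr B$.
\end{proof}

\begin{proposition}\label{P4.1}
For every $\sigma\in(0,1)$ there is $\eta>0$ with the following property. Suppose that $0<q\leq1$ and
\begin{enumerate}
\item[(a)] $Nq\geq10/\sigma$;
\item[(b)] $|x_j|\geq q/2$ for $\lceil\sigma N\rceil+1$ consecutive indices;
\item[(c)] $|x_j-x_k|\leq\eta q$ whenever $0\leq j,k\leq N$ and $|j-k|\leq4/q$.
\end{enumerate}
Then the matrix $H+\ii\Omega$ in \eqref{D-1} has an eigenvalue with positive real part.
\end{proposition}

\begin{proof}
We apply Lemma \ref{L4.3} with $\lambda_0=4q^2$. Since $x_j^2/2\leq1-\cos\phi_j\leq x_j^2$, we have
\begin{equation}\label{D-2}
\lambda_0-H\geq L+2q^2.
\end{equation}

\noindent$\bullet$ (Estimate of $\Omega$): By (a), we can partition $\{1,\dots,N\}$ into intervals with lengths between $1/q$ and $4/q$. On such an interval $I=\{k+1,\dots,l\}$, put $y_j:=x_j-x_k$, so that $|y_j|\leq\eta q$. For $w\in\bbc^N$, summation by parts gives
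\[
\sum_{j\in I}(x_{j-1}-x_j)|w_j|^2=\sum_{j=k+1}^{l-1}y_j\big(|w_{j+1}|^2-|w_j|^2\big)-y_l|w_l|^2.
\]
The value $|w_l|^2$ is at most $q\sum_{j\in I}|w_j|^2$ plus the variation of $|w|^2$ on $I$. The variation on the whole path is at most $2\|w\|(w^*Lw)^{1/2}$. Summing over the intervals, we find
\[
|w^*\Omega w|\leq\eta\big(4q\|w\|(w^*Lw)^{1/2}+q^2\|w\|^2\big)\leq2\eta\,w^*(L+2q^2)w.
\]
By \eqref{D-2}, we may take $\epsilon=2\eta$.

\smallskip
\noindent$\bullet$ (Estimate of $\tr B$): The eigenvalues of $L$ are $4\sin^2\frac{\pi k}{2N}\geq4k^2/N^2$ for $0\leq k<N$. Therefore
\[
\tr B\leq\sum_{k\geq0}\frac{4q^2}{2q^2+4k^2/N^2}\leq2+\frac{\pi Nq}{\sqrt2}\leq5Nq.
\]

\noindent$\bullet$ (Estimate of $\tr B^m$): By (b), the diagonal term of $H$ in \eqref{D-1} is at least $q^2/4$ on $\ell:=\lceil\sigma N\rceil$ consecutive interior vertices. The compression of $L$ to these vertices has the eigenvalues $4\sin^2\frac{\pi k}{2\ell+2}$, $1\leq k\leq\ell$. They are at most $q^2/8$ for $k\leq\ell q/10$. By the min--max principle and (a), at least $\sigma Nq/20$ eigenvalues of $H$ are at least $q^2/8$. Thus
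\[
\tr B^m\geq\frac{\sigma Nq}{20}\Big(\frac{32}{31}\Big)^m.
\]

Choose $m$ with $\sigma(32/31)^m>200$ and set $\eta:=1/(m2^m)$. Then
\[
\tr B^m>10Nq\geq(1+m2^{m-1}\epsilon)\tr B,
\]
and Lemma \ref{L4.3} gives the assertion.
\end{proof}

\noindent\textbf{(Proof of Theorem \ref{T1.4})}: Interpolate $W_j$ linearly and put $W^*:=\max_j|W_j|$. By Donsker's theorem, $N^{-1/2}W_{Nt}$ converges in law in $C[0,1]$ to a Brownian bridge, which is almost surely nonzero. By tightness, there are $C_0$ and a nondecreasing modulus of continuity $\varpi$ such that, for large $N$, the event
\[
C_0^{-1}\leq\frac{W^*}{\sqrt N}\leq C_0,\qquad|W_j-W_k|\leq W^*\varpi\Big(\frac{|j-k|}N\Big)\quad\text{for all }j,k
\]
has probability at least $1-\delta$. This event does not involve $\kp$, and we work on it. Note that $q=W^*/\kp$.

(1) Let $C>2C_0$ and $\kp\geq CN^{3/2}$. Then $Nq<1/2$, and $\sum_j|\arcsin x_j|\leq\frac\pi2Nq<\frac\pi4$. Theorem \ref{T1.3}(2) gives stability.

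(2) Fix $\sigma\leq1/4$ with $\varpi(2\sigma)\leq1/2$, and take $\eta$ from Proposition \ref{P4.1}. For $N\geq1/\sigma$, condition (b) holds on an interval starting at a maximizer of $|W_j|$ and directed towards the farther end of the path. If $\kp\leq N^{3/2}/C$, then $Nq\geq C/C_0$. Thus (a) and (c) hold once
\[
C\geq10C_0/\sigma,\qquad\varpi(4C_0/C)\leq\eta.
\]
If $q>1$, there is no Kuramoto state. If $q\leq1$, Propositions \ref{P4.1} and \ref{P2.1}(3) show that the only remaining candidate is unstable for $n\geq3$. Lemma \ref{L2.1} gives the assertion on $\St(2,3)$.\qed

\begin{remark}
The factor $N$ is explicit when $\omega=(-\omega_0,0,\dots,0,\omega_0)$ with $0<\omega_0<\kp$. Then $\phi_j\equiv\phi=\arcsin(\omega_0/\kp)$, and the differences $d_j=w_{j+1}-w_j$ in \eqref{B-6} obey
\[
\dot d_j=\kp\big(e^{\ii\phi}d_{j+1}-2\cos\phi\,d_j+e^{-\ii\phi}d_{j-1}\big),\qquad d_0=d_N=0.
\]
The eigenvalues are $2\kp(\cos\frac{\pi k}N-\cos\phi)$ for $0<k<N$. The threshold is therefore $\omega_0$ for $n=2$ and $\omega_0/\sin(\pi/N)$ for $n=3$.
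\end{remark}

\section{Conclusion}\label{sec:5}

We have shown that stable phase-locking of \eqref{A-1} depends on the ambient dimension. For $p=2$, a third dimension leaves the all-to-all threshold unchanged, but raises the threshold of a random chain from order $N^{1/2}$ to order $N^{3/2}$. A fourth dimension allows some all-to-all ensembles to lock far below the classical threshold. For $n>p\geq3$, a small diameter cannot guarantee stability uniformly over connected networks.

Several questions remain open. For $n\geq4$, Theorem \ref{T1.4} does not exclude stable locked states which are not flat. We have also not described the motion after a Kuramoto state loses stability. In particular, solutions with constant $h$ and rotating $b\neq0$ keep all distances $\|S_i-S_j\|_{\rm F}$ fixed without being phase-locked in the sense of Definition \ref{D1.1}, and our results do not rule them out. Finally, we do not know whether all-to-all stability on $\SO(p)$ implies stability on $\St(p,n)$ when $p\geq3$.

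\appendix

\section{Proof of Lemma \ref{L3.3}}\label{sec:A}

We use the following standard fact from perturbation theory \cite[Chapter II]{Ka}. Let $P$ be block diagonal with distinct real scalar blocks $p_\alpha$, let $\cB$ range over a bounded set, and let $\veps=1/(\ii\Delta)$. For large $|\Delta|$, the matrix $\ii\Delta P+\cB$ is similar to a block diagonal matrix with blocks
\begin{equation}\label{X-1}
\ii\Delta p_\alpha+\cB_{\alpha\alpha}+\veps\sum_{\alpha'\neq\alpha}\frac{\cB_{\alpha\alpha'}\cB_{\alpha'\alpha}}{p_\alpha-p_{\alpha'}}+O(|\veps|^2).
\end{equation}
At $\hat b=0$, the linearization of \eqref{B-5} splits into an $\hat h$-part and a $\hat b$-part. Note also that $\one^\top\re g=O(|\veps|^2)$, by \eqref{C-5} and because $\veps(N+\varrho^2)$ is imaginary.

\medskip
\noindent$\bullet$ Step A (the matrix $\tilde M$): By Lemma \ref{L3.2}, the symmetric matrix $\tilde M=M(uu^*)+O(|\veps|)$ has a simple eigenvalue $\mu=O(|\veps|)$, with eigenvector $v=u+O(|\veps|)$. Its other eigenvalues stay in a compact subset of the open left half-plane. We multiply the first equilibrium equation in \eqref{C-4} by $v^\top$ on the left and $\bar v$ on the right to get
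\[
(\re\mu)\,v^\top h\bar v+\re\big(v^\top g\,\one^\top\bar v\big)=0.
\]
Here $v^\top h\bar v=|Q|^2+O(|\veps|)$ and $v^\top g\,\one^\top\bar v=\veps\varrho^2(1+Q)+O(|\veps|^2)$. Hence $\re\mu=-\gamma+O(|\veps|^2)$. For a fixed matrix $K$, it follows that the eigenvalue of $\tilde M+\veps K+O(|\veps|^2)$ near zero has real part
\begin{equation}\label{X-2}
-\gamma+\re\frac{\veps\,u^\top Ku}Q+O(|\veps|^2),
\end{equation}
while the other eigenvalues have negative real part.

\medskip
\noindent$\bullet$ Step B (the $\hat h$-part): Let $Y=\delta h$ and $x=\delta g$. Linearizing \eqref{C-4}, we find
\begin{align*}
\dot Y_{ik}&=(\mathcal L_1Y)_{ik}+x_i+\bar x_k-\tfrac12(x_i+x_k+\bar x_i+\bar x_k)h_{ik},\\
\dot x&=(\tilde M-\ii\Delta-\one^\top\re g)x-\tfrac12(\diag g+g\one^\top)(x+\bar x)+Y\one-(\diag g)\re(Y\one).
\end{align*}
The operator $\mathcal L_1$ differs by $O(|\veps|)$ from the $h$-part of the linearization for the original ensemble, which is Hurwitz.

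We complexify, treating $x$ and $\bar x$ as independent, and apply \eqref{X-1} with $p_Y=0$, $p_x=-1$ and $p_{\bar x}=1$. The $Y$-block is Hurwitz for large $|\Delta|$, and the spectrum of the $\bar x$-block is conjugate to that of the $x$-block. The $x$-block is $-\ii\Delta+\tilde M+\veps K_1+O(|\veps|^2)$, where
\[
(K_1x)_i=-\tfrac12(1+\varrho u_i)(x_i+\one^\top x)-\sum_k\big[x_i-\tfrac12(x_i+x_k)u_i\bar u_k\big].
\]
At $x=u$, the terms in $u_i^2$ cancel, and
\[
K_1u=-\tfrac12\big[(1+N+\varrho^2)u+\varrho\one\big],\qquad\re\frac{\veps\,u^\top K_1u}Q=-\frac{\varrho^2}2\re\frac\veps Q=\frac\gamma2.
\]
Thus \eqref{X-2} equals $-\gamma/2+O(|\veps|^2)$.

\medskip
\noindent$\bullet$ Step C (the $\hat b$-part): The second equation in \eqref{B-5} gives
\begin{align*}
\dot b_{ik}&=(\mathcal L_2b)_{ik}+f_i(1-\bar h_{ik})+f_k(1-h_{ik}),\\
\dot f&=(\tilde M+\ii\Delta-\one^\top\re g)f-(\diag\bar g+g\one^\top)f+(I-\diag\bar g)b\one.
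\end{align*}
Here $\mathcal L_2$ differs by $O(|\veps|)$ from the Hurwitz $b$-part for the original ensemble. We apply \eqref{X-1} with $p_b=0$ and $p_f=1$. The $b$-block is Hurwitz for large $|\Delta|$. Since $\bar\veps=-\veps$, the $f$-block is $\ii\Delta+\tilde M+\veps K_2+O(|\veps|^2)$, where
\[
(K_2f)_i=(1+\varrho\bar u_i)f_i-(1+\varrho u_i)\one^\top f+\sum_k\big[f_i(1-\bar u_iu_k)+f_k(1-u_i\bar u_k)\big].
\]
At $f=u$, each term of the sum vanishes, and $K_2u=(1-\varrho^2)u$. Thus \eqref{X-2} equals $-\gamma+O(|\veps|^2)$.

\medskip
Since $\gamma$ is a fixed positive multiple of $|\veps|$, all blocks are Hurwitz for large $|\Delta|$.\qed

\end{document}
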